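\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Deterministic time optimal linear programming\\ with bounded-arity tests takes $\Theta(d\log^* n)$ rounds\\ in the congested clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the round complexity of deterministic linear programming in fixed dimension $d\ge 2$ on a congested clique with $p$ nodes and $n=p^2$ constraints. We consider algorithms that keep constraints indivisible and examine them through algebraic tests of bounded arity.

We give such an algorithm with optimal time $O_d(n/p)$ and $O(d\log^* n)$ rounds. We also prove that every time optimal algorithm of this kind needs $\Omega(d\log^* n)$ rounds. Both bounds hold for sufficiently large $n$, with constant factors independent of $d$. More generally, if the time may exceed the optimum by a factor $\phi\le\log n$, the answer is $\Theta(d(\log^* n-\log^*\phi))$, up to an additive term independent of $n$ and $\phi$.
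\end{abstract}

\section{Introduction}
Selection and linear programming in fixed dimension are the two classical problems that prune and search solves in linear time. The method works in phases, and in a parallel implementation every phase costs a synchronization. For selection, Nowicki~\cite{Now} showed that $O(\log^* n)$ rounds suffice, deterministically and in optimal time: as the set of candidates shrinks, the saved time is spent on larger regular samples. He left open whether a constant number of rounds is possible. In this paper we settle the corresponding question for linear programming, in every fixed dimension.

\subsection{Complexity measurements}
We use the two measures of~\cite{Now}. One is the number of rounds. The other is the \emph{time}, which is the sum over all rounds of the largest number of operations performed by a node in that round. Sending or receiving a message is an operation. An algorithm on $p$ nodes is \emph{time optimal} if its time is $O(n/p)$. It has \emph{inefficiency factor} $\phi$ if its time is $O(\phi n/p)$. Hidden constants may depend on $d$ unless we call them absolute. Logarithms are binary.

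\subsection{About the linear programming problem}
We are given $c\in\R^d$ and a list $H$ of $n$ constraints $a\cdot x\le b$. We ask for the minimum of $c\cdot x$ subject to $H$, or for a report that the program is infeasible or unbounded. No general position is assumed.

For $d=1$ this amounts to finding a maximum and a minimum, which takes $O(1)$ rounds. For $d\ge2$ we show that deterministic time optimal algorithms in the model of Section~\ref{model} need $\Theta(d\log^* n)$ rounds (Theorems~\ref{upper} and~\ref{lower}). So the dimension need not appear in the exponent, as it does when one recurses on the dimension, but it does appear as a factor.

\section{Previous and related results}
\subsection{PRAM model}
Megiddo~\cite{Meg} solved the problem sequentially in linear time. Ajtai and Megiddo~\cite{AjM} gave a deterministic algorithm with $O((\log\log n)^d)$ parallel arithmetic steps. Goodrich and Ramos~\cite{GR} obtained this time with linear work on a CRCW PRAM. For $d=2$, Chen and Xu~\cite{CX} obtained $O(\log n\log^* n)$ time with linear work on an EREW PRAM. With randomization, constant time suffices on a CRCW PRAM~\cite{AlM}.

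\subsection{BSP and related models}
Time optimal deterministic selection was done in $O(\log\log p)$ rounds by Tiskin~\cite{Tis}, and then in $O(\log^* n)$ rounds in~\cite{Now}. For linear programming, Assadi, Karpov and Zhang~\cite{AKZ} gave randomized MPC algorithms whose number of rounds does not depend on $n$. They, and earlier Chan and Chen~\cite{CC}, proved lower bounds that trade passes or rounds against space or communication. Chan~\cite{Chan} proved a lower bound of $\log^*$ type for deterministic selection in multi-pass streams. We know of no earlier $\log^*$ bound, upper or lower, on the rounds of time optimal linear programming.

Our algorithm builds on the growing samples of~\cite{Now} and on Clarkson's principle that a non-optimal candidate violates a member of the optimal basis~\cite{Cla}. This principle was combined with deterministic sampling in~\cite{CM}. Our lower bound uses nested instances of two crossing convex curves, in the spirit of~\cite{CC,AKZ}. It also uses a random colouring known from branching programs~\cite{BJS}, and inputs with infinitesimals as in~\cite{Eri}. The main new ingredients are the schedule in Section~\ref{alg} and the adversary in Section~\ref{lb}, which forces $\Omega(d)$ planar instances to be solved one after another.

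\section{Congested clique model}\label{model}
There are $p$ nodes, any two of them joined by a link. Each node starts with $c$ and with $p$ of the $n=p^2$ constraints. A round consists of local computation followed by communication. In one round a link carries at most one message in each direction. A message holds at most one constraint and $O(\log n)$ further bits.

The analogue of a comparison is a \emph{test of arity $k$}. This is a Boolean combination of real polynomial inequalities in $c$ and in the coefficients of at most $k$ constraints held by the node. An algorithm is \emph{test based} if
\begin{itemize}
\item it only stores, copies and sends whole constraints,
\item it learns about them only through tests whose arity is bounded independently of $n$, each counted as one operation,
\item at the end one node computes the answer from $c$, its bits and its constraints.
\end{itemize}
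The lower bound allows polynomials of any degree. Each test in our algorithm takes $O(1)$ operations on a real RAM.

\section{Regular samples of constraints}
A \emph{regular $r$-sample} of a list $S$ of constraints is a sublist $Y$ such that every point satisfying $Y$ violates at most $|S|/r$ members of $S$. In geometric language it is a $(1/r)$-net. As in the case of selection, it can be found with $O(\log r)$ operations per element.

\subsection{Local selection of a sample}
A point \emph{splits} a class of constraints if it violates some of them but not all. The next lemma is essentially due to Matou\v{s}ek~\cite{Mat92}. We include a proof to show that bounded arity is enough.

\begin{lemma}\label{partition}
Let $0<\delta\le1/2$. In time $O(m\log(1/\delta))$, a test based algorithm can partition $m$ constraints into $\delta^{-O(1)}$ classes, so that the classes split by any one point contain at most $\delta m$ constraints in total.
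\end{lemma}
\begin{proof}
Represent the $i$-th constraint by $(a,b,i)\in\R^{d+2}$. The constraints violated by a given point lie strictly on one side of a hyperplane. Below, simplices are relatively open and may have any dimension. A hyperplane \emph{crosses} a simplex if it meets the simplex without containing it. We use two known facts.

First, for finite $Y\subset\R^{d+2}$ and $2\le s<|Y|$, the set $Y$ has a partition into classes of sizes in $[s,2s)$, each enclosed in a simplex, such that every hyperplane crosses $O((|Y|/s)^{1-1/(d+2)})$ of the simplices~\cite{Mat92}. Take a large constant $q$ and $s=\lceil|Y|/q\rceil$. We get between $q/4$ and $q$ simplices, each with at least $|Y|/q$ points of $Y$, and no hyperplane crosses all of them. If $|Y|\le q$, a single point of $Y$ serves as the only simplex.

Second, suppose that the traces of a family of ranges on a finite set can be listed in polynomial time. Then for any constant accuracy one can find, deterministically in linear time, a subset of constant size that approximates the fraction of points in every range to this accuracy~\cite{Mat95}. The algorithm accesses points only through the listing procedure. We apply it to intersections of at most $2d+5$ open or closed halfspaces, which include all simplices. Halfspace traces can be listed by adding one point at a time, because by Helly's theorem a subset is cut off by a halfspace if and only if this holds on every $d+4$ points. So tests of bounded arity suffice.

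If $m<2q^2$, use singleton classes. Otherwise compute an approximation $Y$ with accuracy $1/(2q)$ and take its simplices. Since $|Y|=O(1)$, they can be chosen as a fixed semialgebraic function of $Y$ (definable choice~\cite{vdD}), so membership in them is a test of bounded arity. Each simplex contains at least $m/(2q)$ of our points. Greedily pick disjoint classes of size $\lfloor m/(2q^2)\rfloor$, one inside each simplex, and put the remaining points into one more class.

A class inside an uncrossed simplex is not split. Thus in time $O(m)$ we have at most $2q^2$ classes, and the split ones contain at most $(1-1/(4q^2))m$ constraints. Repeat this inside every nonempty class, to depth $O(\log(1/\delta))$. A subclass of an unsplit class is unsplit, so the lemma follows.\qed
\end{proof}

\subsection{Distributed selection of a sample}
Divide the nodes into at most $\lceil\sqrt p\rceil$ groups of at most $\lceil\sqrt p\rceil$ nodes. Each group has a \emph{head}, and node $1$ is the \emph{leader}. Suppose that every node has at most $s=\lceil p^{1/4}\rceil$ messages for its head. The $i$-th message of the $j$-th member of a group is relayed by node $(j-1)s+i$. For large $p$ this takes two rounds and time $O(p^{3/4})$. Heads reach the leader in the same way, and both patterns can be reversed. We call one such trip, up or down, a \emph{sweep}.

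\begin{lemma}\label{sample}
Let $r\ge2$, and let every node hold at most $h$ members of $S$. The leader can obtain a regular $r$-sample of $S$ of size $r^{O(1)}\log n$, provided this bound is at most $p^{1/4}$. It takes one sweep and time $O(h\log r+p^{3/4}\log n)$. Several samples can share a sweep if their size bounds sum to at most $p^{1/4}$.
\end{lemma}
\begin{proof}
We compress a list with integer weights in $[1,n]$ as follows. Group together constraints whose weights lie in the same interval $[2^i,2^{i+1})$. Apply Lemma~\ref{partition} to each group with $\delta=1/(6r)$. Replace each class by one of its members, which gets the weight of the whole class. The result has size $r^{O(1)}\log n$ and the same total weight $W$. Only split classes cause an error, so the weight violated by any point changes by at most $2\delta W=W/(3r)$.

Starting with unit weights, compress at the nodes, then at the heads, then at the leader. The errors add up to at most $|S|/r$.\qed
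\end{proof}

\section{Linear programming by regular sampling}\label{alg}
\subsection{Bases}
For $G\subseteq H$, let $\opt(G)$ be the point of $[-M,M]^d$ that satisfies $G$ and has the lexicographically smallest vector $(c\cdot x,x_1,\dots,x_d)$. We compare points in this order. As usual, $M$ is a sufficiently large number that is handled symbolically. A question about $O(1)$ constraints is answered as $M\to\infty$, and by quantifier elimination this is a test.

Put $D=d+1$. If $G$ is infeasible, Helly's theorem gives at most $D$ members of $G$ that are already infeasible. If $G$ is feasible, apply Helly's theorem to $G$ and the convex set of points of the box that are smaller than $\opt(G)$. This gives a \emph{basis}, that is, a set $G'\subseteq G$ with $|G'|\le d$ and $\opt(G')=\opt(G)$. We represent points by bases. By trying every $G'$, we find a basis or detect infeasibility in time $O(|G|^{d+1})$. A basis of $H$ has the same optimal value as $H$, possibly $-\infty$.

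\subsection{Inefficient solutions}
The optimum of a sample has few violators. Unlike in selection, however, we may not discard the other constraints. Clarkson's recursion adds the violators and solves again, up to $D$ times. With about $\log^* n$ levels of recursion, the number of rounds is exponential in $\log^* n$.

We could instead keep all levels at once, and in every step move all violators one level up. But then every step scans the whole input, which is not time optimal. We therefore scan the large levels only rarely, each time against a few points that stand for all candidates since the previous scan.

\subsection{Algorithm}
By the $\varepsilon$-net theorem~\cite{HW}, there is a constant $w=w(d)$ with the following property. Every finite sequence of points in $\R^d$ contains at most $w$ \emph{witnesses}, such that any constraint violated by more than a $1/(2D)$ fraction of the sequence is violated by a witness. Witnesses can be found in polynomial time by listing the halfspace traces and trying all choices.

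Let $\phi$ be an integer with $1\le\phi\le\log n$, and let $\gamma=\gamma(d)>0$ be a small constant fixed below. Define
\[
g_0=1,\qquad g_{j+1}=g_j\cdot\min\big(2^{\lceil\phi\sqrt{g_j}\,\rceil},\lceil n^\gamma\rceil\big).
\]
Note that $g_j\ge2^j$. Let $L$ be the first index with $g_L>n$. For $0\le j<L$, let $m_j$ be the smallest power of two that is at least $\max(1,L/(j+1)^2)$. Put
\[
T=10Dm_0,\qquad E_j=T/m_j,\qquad r_j=wE_j\,g_{j+1}/g_j .
\]
Since $m_j\le1+2L/(j+1)^2$, we have
\begin{equation}\label{par}
\sum_j m_j<5L\le\frac{T}{2D},\qquad T\le20DL,\qquad E_j\le20D(j+1)^2 .
\end{equation}
The steps $1,\dots,T$ are divided into $E_j$ intervals of length $m_j$, called \emph{$j$-epochs}. Every constraint has a level, initially $0$. We write $S_j$ for the list of constraints currently at level $j$.

\begin{algorithm}
\caption{Linear programming by regular sampling}\label{lp}
\begin{algorithmic}[1]
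\For{$t=1,\dots,T$}
  \For{each $j$ such that a $j$-epoch begins at step $t$, in parallel}
    \State the leader obtains a regular $r_j$-sample $Y_j$ of $S_j$
  \EndFor
  \State if $\bigcup_jY_j$ is infeasible, report infeasibility and stop
  \State the leader computes $z_t=\opt(\bigcup_jY_j)$
  \For{each $j$ such that a $j$-epoch ends at step $t$, in parallel}
    \State the leader announces witnesses for the points of this epoch
    \State mark the members of $S_j$ violated by one of these witnesses
  \EndFor
  \State move every marked constraint one level up and unmark it
\EndFor
\State \Return the largest of $z_1,\dots,z_T$, with its basis
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{lp}}
Since $m_j$ divides $m_{j-1}$, the list $S_j$ changes only between $j$-epochs.

\begin{lemma}\label{size}
At most $n/g_j$ constraints ever reach level $j$. In particular, none reaches level $L$.
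\end{lemma}
\begin{proof}
We use induction on $j$. A witness of a $j$-epoch satisfies the sample $Y_j$ of that epoch, so it violates at most $n/(g_jr_j)$ members of $S_j$. Hence at most $E_jwn/(g_jr_j)=n/g_{j+1}$ constraints ever leave level $j$.\qed
\end{proof}

\begin{lemma}\label{correct}
Algorithm~\ref{lp} reports infeasibility if $H$ is infeasible, and returns $\opt(H)$ otherwise.
\end{lemma}
\begin{proof}
A report of infeasibility is always right, so suppose that all $T$ steps are completed. Fix a constraint. The steps it spends at level $j$ form whole $j$-epochs. In an epoch after which it stays at level $j$, it is violated by at most $m_j/(2D)$ of the points $z_t$. It leaves level $j$ at most once, and in that epoch it is violated at most $m_j$ times. By~\eqref{par}, it is violated in at most $T/(2D)+\sum_jm_j<T/D$ steps.

Consequently, any $D$ constraints are satisfied simultaneously by some $z_t$. So $H$ is feasible, and some $z_t$ satisfies a basis of $H$. This $z_t$ is at least $\opt(H)$. Every $z_t$ is the optimum of a sublist of $H$, and so is at most $\opt(H)$.\qed
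\end{proof}

\subsection{Redistribution of constraints}
Level $0$ stays where it is. Level $j\ge1$ is stored on $p_j=\lfloor p/(j+1)^2\rfloor$ nodes, and these sets of nodes are pairwise disjoint. The $i$-th constraint ever to enter level $j$ goes to node number $i\bmod p_j$ of its set. By Lemma~\ref{size}, for large $n$ a node holds at most
\[
h_j=2(j+1)^2p/g_j+1
\]
constraints of level $j$.

Two sweeps compute prefix sums, so that the constraints promoted from one level at one node get consecutive numbers. They are then sent directly. A link carries at most $h_j/p_{j+1}+1\le4(j+2)^42^{-j}+2$ of them, which is bounded by an absolute constant.

\subsection{Number of rounds and time}
\begin{theorem}\label{upper}
There is an absolute constant $C$ such that the following holds for every fixed $d$ and every integer $1\le\phi\le\log n$. A deterministic test based algorithm solves linear programs with $n=p^2$ constraints in $\R^d$ in time $O_d(\phi n/p)$, using at most
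\[
Cd(\log^* n-\log^*\phi)+O_d(1)
\]
rounds.
\end{theorem}
\begin{proof}
We may assume that $n$ is large in terms of $d$. Correctness is Lemma~\ref{correct}. We have $L\le1+\log n$ and $r_j=O(L^2n^\gamma)$. Choose $\gamma$ so small that the size bounds of Lemma~\ref{sample}, summed over all levels, are at most $p^{1/(4D)}$. Then a step consists of four sweeps and one redistribution, so it takes an absolute constant number of rounds.

To bound $L$, note that $g_1\ge\min(2^\phi,n^\gamma)$ and $g_{j+1}\ge\min(2^{\sqrt{g_j}},n^\gamma)$. For $g\ge256$ we have $2^{\sqrt g/2}\ge g$, so $g_{j+2}\ge\min(2^{g_j},n^\gamma)$ for $j\ge8$. Hence $g_j\ge n^\gamma$ after $2(\log^* n-\log^*\phi)+O(1)$ levels, and $g_j>n$ after $O(1/\gamma)$ more. As $T\le20DL$, the bound on rounds follows.

Sweeps, compression at the heads and all work of the leader take time $p^{3/4}\log^{O(1)}n=o(p)$ over the whole run. The remaining work is local sampling, testing and redistribution. It takes time $O(h_j\log r_j)$ per $j$-epoch. Here $\log r_j=O(\log n)$ and also $\log r_j=O((j+1)\phi\sqrt{g_j})$. The total is therefore
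\[
\sum_{j<L}E_j\cdot O(h_j\log r_j)
=O\Big(\phi p\sum_j\frac{(j+1)^5}{2^{j/2}}\Big)+O(L^3\log n)=O(\phi p).
\]
This is $O(\phi n/p)$.\qed
\end{proof}

\section{Time and number of rounds: the lower bound}\label{lb}
Fix a deterministic test based algorithm of arity $k$. Let $\lambda\ge1$ be an integer such that, on every input, it makes at most $\lambda n$ tests in total and each node holds at most $\lambda n/p$ constraints over the whole run. If the inefficiency factor is $\phi$, we can take $\lambda=O(\phi)$.

The \emph{transcript} is the list of test answers, ordered by round and then by node. There are at most $2^{\lambda n}$ complete transcripts. The transcript of the first $s$ rounds determines which constraints each node holds in round $s+1$. The \emph{graph} of a transcript, complete or partial, joins two constraints if they were tested together. It has at most $k^2\lambda n$ edges.

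\subsection{Separating and hiding constraints}
In the next two lemmas, $K$ is a positive integer and $A_+,A_-,A_0$ are disjoint sets of at least $n/K$ constraints each.

\begin{lemma}\label{sep}
Fix the sets of constraints held by the nodes, and let $p\ge16\lambda^2K^2$. Then there are subsets $A'_+,A'_-,A'_0$ of the three sets, each of size at least $n/(K2^{6\lambda K+4})$, such that no node holds both a member of $A'_+\cup A'_-$ and a member of $A'_0$.
\end{lemma}
\begin{proof}
Trim the sets to size $m=\lceil n/K\rceil$. Call a constraint light if at most $2\lambda K$ nodes hold it. At most $m/2$ constraints are not light. A light constraint shares a node with at most $2\lambda^2Kn/p\le m/8$ constraints. So there are at least $m^3/16$ light triples $(e_+,e_-,e_0)\in A_+\times A_-\times A_0$ in which $e_0$ shares no node with $e_+$ or $e_-$.

Colour the nodes red or blue independently at random. Keep the members of $A_\pm$ held only by red nodes and the members of $A_0$ held only by blue nodes. Each of our triples survives with probability at least $2^{-6\lambda K}$. For some colouring, $|A'_+||A'_-||A'_0|\ge m^32^{-6\lambda K-4}$. Each factor is at most $m$, which gives the claim.\qed
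\end{proof}

\begin{lemma}\label{label}
Let $B=2^{60k^2\lambda K}$ and $n\ge KB^2$. The members of $A_+\cup A_-\cup A_0$ can be labelled with $1,\dots,B$ so that, for every complete or partial transcript, more than half of the labels are \emph{good}. A label is good if each of the three sets has at least $n/(4KB)$ members that carry this label and have no neighbour carrying it.
\end{lemma}
\begin{proof}
Let $m=n/K$, and choose the labels independently and uniformly. Consider a fixed forest with $f=\lceil m/20\rceil$ edges on the labelled constraints. With probability $B^{-f}\le2^{-3k^2\lambda n}$, each of its edges joins equal labels. The graphs of all transcripts have at most $2^{\lambda n}2^{k^2\lambda n}$ edge subsets altogether. So with probability at least $1/2$, none of these graphs contains such a forest. In that case, in each graph fewer than $m/10$ constraints have a neighbour with their own label.

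By the Chernoff bound, each of the three sets contains each label at least $m/(2B)$ times, except with probability $3Be^{-m/(8B)}\le3Be^{-B/8}<1/2$. Fix a labelling with both properties. A label that is not good accounts for more than $m/(4B)$ of the constraints with such a neighbour. There are fewer than $0.4B$ such labels.\qed
\end{proof}

\subsection{Hard inputs}
Let $N=\lfloor(d+1)/3\rfloor$. The input consists of $N$ blocks, each essentially a planar program. The solution of block $i$ fixes a variable $t_i$, which selects the relevant part of block $i+1$. The adversary keeps block $i$ unsolved for many rounds. Only then does it choose $t_i$, pointing at a part of block $i+1$ about which the algorithm has learned little.

\paragraph{Infinitesimals.}
For each block $i$, take parameters $\tau_{i,1},\tau_{i,2},\dots$ followed by a last parameter $\varepsilon_i$, and list the blocks in order. Let $\F$ be the field of real rational functions in all these parameters. Order it so that each parameter is positive and smaller than every positive rational function of the earlier ones. A \emph{fresh} parameter of block $i$ is the first unused $\tau_{i,j}$. In this construction, $o(1)$ denotes an infinitesimal element of $\F$.

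Tests make sense for inputs over $\F$. Any finitely many signs in $\F$ are preserved if the parameters are replaced, in order, by sufficiently small positive reals. In particular, every run over $\F$ is also a run on a real input.

\paragraph{The program.}
Put $B_0=2^{240k^2\lambda N}$ and $K_0=16NB_0$, and assume $K_0^2\le p$. Divide the constraints among the $N$ blocks and three \emph{types} $+,-,0$, with at least $n/(4N)$ of each type in each block. In each block apply Lemma~\ref{label} with $K=4N$. We call the resulting label $w_e\le B_0$ the \emph{key} of constraint $e$.

The variables are $x_i,y_i$ for $1\le i\le N$ and $t_i$ for $1\le i<N$. There are $3N-1\le d$ of them, and any other coordinates are unused. We also set two constants: $t_0=\theta_0$, a key of block $1$ that is good for the empty transcript, and $t_N=\theta_N=0$. A constraint $e$ of block $i$ reads
\begin{align*}
y_i&\ge\alpha_ex_i+\beta_e+2w_et_{i-1}-w_e^2\pm\varepsilon_it_i&&\text{for type }\pm,\\
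x_i&\ge\alpha_ey_i+\beta_e+2w_et_{i-1}-w_e^2&&\text{for type }0.
\end{align*}
We minimize $\sum_i\eta_i(x_i+y_i)$, where $\eta_1=1$ and $\eta_{i+1}=\varepsilon_i^2$. The adversary changes only the \emph{positions} $(\alpha_e,\beta_e)$. They are always infinitesimal, and they involve only parameters of their own block.

\paragraph{Clusters.}
The constraints are partitioned into \emph{clusters}, and the members of a cluster have the same position. A cluster is \emph{open} if its position has the form $(\alpha+\sigma,\beta+\sigma')$, where $\sigma,\sigma'$ are two of the parameters $\tau_{i,j}$ that occur neither in $\alpha,\beta$ nor in the position of any other cluster. We call $\sigma,\sigma'$ its \emph{private} parameters.

Initially each block has two clusters for each key, one with types $\pm$ and one with type $0$. Each of them has position $(\sigma,\sigma')$ for two fresh parameters. Later, clusters are only subdivided. A constraint is \emph{free} after $s$ rounds if no test in these rounds involved it together with another member of its cluster.

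\begin{lemma}\label{move}
Take any constraints that belong to open clusters and are free after $s$ rounds. Change the position of each by amounts that are infinitesimal relative to both private parameters of its cluster. Then the transcript of the first $s$ rounds does not change.
\end{lemma}
\begin{proof}
A nonzero real polynomial in the parameters has one monomial that is infinitely larger than all the others. So its sign is unchanged if each parameter is multiplied by a factor $1+o(1)$. The same then holds for rational functions.

Consider a test from the first $s$ rounds. Each moved argument is the only argument from its cluster, so its private parameters occur in no other argument and not in the objective. Moving the arguments therefore has the same effect on this test as adding their displacements to their private parameters. This multiplies parameters by factors $1+o(1)$, so the answer is the same. Induction along the transcript finishes the proof.\qed
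\end{proof}

\subsection{One round}
Suppose that a key $\theta_{i-1}$ has been chosen. We view block $i$ in the $(x_i,y_i)$-plane given by $t_{i-1}=\theta_{i-1}$ and $t_i=0$. In this plane all members of a cluster have the same boundary line. Block $i$ is \emph{$K$-active} after $s$ rounds if it has two open clusters $P,Q$ with key $\theta_{i-1}$ such that
\begin{itemize}
\item[(a)] $P$ has at least $n/K$ free members of each of the types $+$ and $-$, and $Q$ has at least $n/K$ free members of type $0$,
\item[(b)] the point where the lines of $P$ and $Q$ cross satisfies all constraints of block $i$.
\end{itemize}
Let $F(K)=2^{2^{2^K}}$.

\begin{lemma}\label{round}
Let block $i$ be $K$-active after $s$ rounds, where $K\ge K_0$ is an integer and $F(K)^2\le p$. Then positions in block $i$ can be changed so that the first $s$ rounds are unaffected and block $i$ is $F(K)$-active after $s+1$ rounds.
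\end{lemma}
\begin{proof}
Apply Lemma~\ref{sep} to the three sets in (a) and to the holdings of round $s+1$. We get sets $A'_+,A'_-,A'_0$ of size at least $n/K_1$, where $K_1=K2^{6\lambda K+4}$. Label them by Lemma~\ref{label}, with $B=2^{60k^2\lambda K_1}$. Since $K\ge\max(k,\lambda,20)$, we have $K_1\le2^{7K^2}$ and $4K_1B\le2^{2^{8K^2}}\le F(K)$. So the hypotheses of both lemmas follow from $F(K)^2\le p\le n$.

Drop the index $i$. Let $y=f(x)$ and $x=g(y)$ be the lines of $P$ and $Q$. They have infinitesimal slopes and cross at a finite point $(\bar x,\bar y)$. Take a fresh parameter $\rho$, and after it fresh parameters $\sigma_j,\sigma'_j,\pi_j,\pi'_j$ for $1\le j\le B$. For $u,v\in\{1,\dots,B\}$, define an input $I_{u,v}$ by moving the constraints with label $j$ to
\begin{align*}
y&\ge f(x)+\rho v+2\rho j(x-\bar x)-\rho^2j^2+\sigma_jx+\sigma'_j&&\text{in }A'_+\cup A'_-,\\
x&\ge g(y)+\rho u+2\rho j(y-\bar y)-\rho^2j^2+\pi_jy+\pi'_j&&\text{in }A'_0 .
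\end{align*}
They form new open clusters $P_j$ and $Q_j$. All displacements are finite multiples of $\rho$. By Lemma~\ref{move}, every $I_{u,v}$ has the original first $s$ rounds.

We check (b) for $P_u$ and $Q_v$. Write $x=\bar x+\rho X$ and $y=\bar y+\rho Y$. Up to infinitesimal changes in their coefficients, the lines of $P_u$ and $Q_v$ are $Y=v$ and $X=u$. So they cross at $X=u+o(1)$, $Y=v+o(1)$. At this point, for $j\ne u$, the right-hand side of $P_u$ exceeds that of $P_j$ by
\[
\rho^2\big((u-j)(2X-u-j)+o(1)\big)=\rho^2\big((u-j)^2+o(1)\big)>0 .
\]
So $P_j$ is satisfied, and by symmetry so is every $Q_j$. An unmoved constraint was satisfied at $(\bar x,\bar y)$. Its slope is infinitesimal, so its slack has grown by $\rho(v+o(1))$ or $\rho(u+o(1))$. Thus (b) holds for every pair $(u,v)$.

It remains to choose a pair for which (a) holds. A node that holds a member of $A'_+\cup A'_-$ in round $s+1$ holds no member of $A'_0$, so nothing it sees depends on $u$. For fixed $v$, the tests of rounds $1,\dots,s+1$ that involve $A'_+\cup A'_-$ are therefore the same for all $u$. Apply the conclusion of Lemma~\ref{label} to these rounds on $I_{1,v}$. It shows that for more than half of the values $u$, the cluster $P_u$ of $I_{u,v}$ has at least $n/(4K_1B)$ free members of each of its types. Symmetrically, for fixed $u$, the same holds for $Q_v$ for more than half of the values $v$. Each condition holds for more than half of all pairs, so some pair satisfies both.\qed
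\end{proof}

\subsection{Number of rounds}
\begin{theorem}\label{lower}
Let $d\ge2$ be fixed and let $1\le\phi\le\log n$. Every deterministic test based algorithm that finds the optimal value of linear programs with $n=p^2$ constraints in $\R^d$ in time $O(\phi n/p)$ needs, in the worst case, at least
\[
\frac13\Big\lfloor\frac{d+1}3\Big\rfloor(\log^* n-\log^*\phi)-O(1)
\]
rounds. The additive term depends only on $d$, the arity and the constant in the time bound.
\end{theorem}
\begin{proof}
We have $\log^*K_0\le\log^*\phi+O(1)$. If $K_0^2>p$, there is nothing to prove. Otherwise let $\ell$ be the largest integer such that the $\ell$-th iterate $K^*=F^{(\ell)}(K_0)$ is at most $\sqrt p$. Then $\ell\ge(\log^* n-\log^*\phi)/3-O(1)$. We show that an algorithm with $N\ell$ rounds errs. A shorter algorithm can be padded with empty rounds.

We treat the blocks in order, giving $\ell$ rounds to each. When the turn of block $i$ comes, it still has its initial clusters, and $\theta_{i-1}$ is a good key for the transcript so far. Its two clusters with this key satisfy (a) with $K_0$. Their lines cross at a point whose coordinates are both $\theta_{i-1}^2+o(1)$. For any other key $w$ we have $2w\theta_{i-1}-w^2\le\theta_{i-1}^2-1$, so (b) holds too. After $\ell$ applications of Lemma~\ref{round}, block $i$ is $K^*$-active after $i\ell$ rounds.

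Now we \emph{close} block $i$. If $i<N$, choose a key $\theta_i$ of block $i+1$ that is good for the current transcript. Choose free members $e_+,e_-$ of $P$ and $e_0$ of $Q$, of the indicated types, and a fresh parameter $\kappa$ of block $i$. Add $\kappa\mp\varepsilon_i\theta_i$ to $\beta_{e_\pm}$, and add $\kappa$ to $\beta_{e_0}$. By Lemma~\ref{move}, the transcript so far is unchanged. With $f,g$ describing the lines of $P,Q$, these three constraints now say
\begin{equation}\label{three}
\begin{aligned}
y_i&\ge f(x_i)+\kappa+2\theta_{i-1}(t_{i-1}-\theta_{i-1})+\varepsilon_i|t_i-\theta_i|,\\
x_i&\ge g(y_i)+\kappa+2\theta_{i-1}(t_{i-1}-\theta_{i-1}).
\end{aligned}
\end{equation}
Let $(x_i^*,y_i^*)$ solve $y=f(x)+\kappa$ and $x=g(y)+\kappa$. This is the old crossing point with both coordinates increased by $\kappa(1+o(1))$. Every other constraint of the block thus has slack at least $\kappa/2$ there, which exceeds $\varepsilon_i\theta_i$. So $(x_i^*,y_i^*)$, together with $t_{i-1}=\theta_{i-1}$ and $t_i=\theta_i$, satisfies all of block $i$.

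After all blocks are closed, these values form a feasible point. We claim that it is optimal. For any feasible point, put $X_i=x_i-x_i^*$, $Y_i=y_i-y_i^*$ and $T_i=t_i-\theta_i$, so that $T_0=T_N=0$. Let $\alpha,\alpha'$ be the slopes of $f,g$ in block $i$. By~\eqref{three},
\[
Y_i-\alpha X_i\ge2\theta_{i-1}T_{i-1}+\varepsilon_i|T_i|,\qquad
X_i-\alpha'Y_i\ge2\theta_{i-1}T_{i-1}.
\]
Add these inequalities with multipliers $(1+\alpha')/(1-\alpha\alpha')$ and $(1+\alpha)/(1-\alpha\alpha')$, both of which are $1+o(1)$. This gives $X_i+Y_i\ge\varepsilon_i|T_i|/2-5B_0|T_{i-1}|$. Hence
\[
\sum_{i\le N}\eta_i(X_i+Y_i)\ \ge\ \sum_{i<N}\Big(\frac{\eta_i\varepsilon_i}2-5B_0\varepsilon_i^2\Big)|T_i|\ \ge\ 0,
\]
because $\varepsilon_i$ is infinitesimal relative to $\eta_i$. So the optimal value is $\sum_i\eta_i(x_i^*+y_i^*)$.

Block $N$ is closed after the last round. The node that gives the answer holds at most $\lambda n/p<n/K^*$ constraints, so we can choose $e_+,e_-,e_0$ among those it does not hold. Close block $N$ once with $\kappa$ and once with $2\kappa$. The two inputs have the same transcript, and the answering node holds identical data in both. Their optimal values differ by $\eta_N\kappa(2+o(1))\ne0$.

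The two runs, the feasibility checks and the coefficient bounds in the optimality argument involve finitely many signs in $\F$. Replacing the parameters by suitable reals gives two real programs with the same properties. The algorithm errs on one of them.\qed
\end{proof}

\section{Summary}
For $d\ge2$ we have $\lfloor(d+1)/3\rfloor\ge d/4$. So Theorems~\ref{upper} and~\ref{lower} match up to an absolute factor and an additive term independent of $n$ and $\phi$. Deterministic, test based linear programming takes $\Theta(d\log^* n)$ rounds in optimal time. A constant number of rounds is possible exactly when $\log^* n-\log^*\phi$ is bounded.

Determinism is essential for the lower bound. By the $\varepsilon$-net theorem, a random sample of size $O(r\log n)$ is a regular $r$-sample with high probability, and drawing it does not cost the factor $\log r$. Algorithm~\ref{lp} can then use $g_j=\lceil n^\gamma\rceil^j$ and finishes in $O_d(1)$ rounds and optimal time, as one expects from~\cite{Cla,AlM}.

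Our lower bound does not cover algorithms that test or send arithmetic combinations of unboundedly many constraints. We leave open whether they can use fewer rounds.

\end{document}
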